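# Mixing in order $n^2\log n$ steps for dense random graphs with interior degree and reciprocity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform sampling of the digraphs on $n$ nodes that have the same in-degrees, out-degrees and number of mutual dyads as a given digraph. Tao (2016) gave a symmetric, irreducible Markov chain for this problem, with no bound on its convergence. We give a chain with the same two properties whose steps take constant expected time. We determine the order of its mixing time when the constraints are $\delta$-interior. This means that they can be met in expectation by a random digraph in which each dyad takes each of its four states with probability at least $\delta$. For fixed $\delta>0$ the mixing time is $\Theta(n^2\log n)$, within a logarithmic factor of the size of the adjacency matrix. The upper bound comes from a logarithmic Sobolev inequality. It extends, under the same hypothesis, to any fixed finite set of dyad states with additive node and global constraints. Without a hypothesis on the constraints, no polynomial-time sampler exists unless NP = RP.

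**Keywords:** *MCMC, mutual dyads, constrained distribution, mixing time, logarithmic Sobolev inequality, triad census*

## 1 Introduction

To decide whether a feature of an observed network is surprising, one compares it with random networks that share its simpler features. For a directed social network it is usual to fix every in-degree, every out-degree and the number $M$ of mutual dyads (pairs joined in both directions). Following Tao (2016), we call uniform sampling of loopless digraphs under these constraints Problem URCM0. Dropping the constraint on $M$ gives Problem URC0, and allowing loops as well gives Problem URC. Problem URCM0 also arises in exact tests of the $p_1$ model of Holland & Leinhardt (1981).

The main theorem of Tao (2016) shows that a certain irreducible chain for Problem URCM0 is symmetric, and so converges to the uniform distribution. It does not say how long the chain must run.

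We propose a chain that has the same guarantee on every input, and we find its mixing time on $\delta$-interior inputs (Definition 2). After $Cn^2\log(n/\varepsilon)$ steps from any start, every valid digraph has probability within a factor $1\pm\varepsilon$ of uniform. For large $n$, $cn^2\log n$ steps are not enough, even in total variation. The constants $C,c>0$ depend on $\delta$. Interior digraphs are necessarily dense, but their degrees may be far from regular and their reciprocity far from typical. Almost all digraphs are $\tfrac18$-interior.

A spectral gap of order $n^{-2}$ would give only $O(n^4)$ steps by the usual estimate. We reach $n^2\log n$ through a logarithmic Sobolev inequality. The main new step is to maximize the failure of that inequality jointly over functions and over sets of frozen dyads, charging a price for each dyad frozen.

Section 2 recalls the facts we need about Markov chains, and Section 3 reviews earlier work. Section 4 contains the algorithm and its analysis, with the main result in Theorem 3. Section 5 gives applications and Section 6 concludes.

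## 2 Markov chain Monte Carlo algorithms

Let $\pi$ be the uniform distribution on a finite set $\Omega$. Write $\pi(f)$ for the mean of $f$, and put
$$\langle f,g\rangle=\pi(fg),\qquad \|f\|^2=\pi(f^2),\qquad \operatorname{Ent}(f^2)=\pi\big(f^2\log (f^2/\|f\|^2)\big).$$
Jensen's inequality gives
$$\pi(f^2\log w)\le \operatorname{Ent}(f^2)\qquad\text{if } w\ge0 \text{ and } \pi(w)\le1. \tag{1}$$

The *mixing time* of a chain is the first time at which its total variation distance from $\pi$ is at most $1/4$ for every start. We use the following known result.

*Theorem 1 (Diaconis & Saloff-Coste, 1996)*
Let $Q$ be a symmetric transition matrix with nonnegative eigenvalues. Suppose that $\tau\ge1$ and $\operatorname{Ent}(f^2)\le\tau\langle f,(I-Q)f\rangle$ for all $f$. Then the spectral gap is at least $2/\tau$. Moreover, there is an absolute constant $C$ such that, for $0<\varepsilon<1$,
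$$\max_{x,y}\big||\Omega|Q^t(x,y)-1\big|\le\varepsilon\qquad\text{whenever}\quad t\ge C\tau\big(1+\log\log(3|\Omega|)+\log(1/\varepsilon)\big).$$

Their Theorem 3.7 bounds the $L^2$ distance in continuous time. The form above follows because each eigenvalue satisfies $0\le\beta\le e^{\beta-1}$, and the pointwise error at time $2t$ is at most the largest squared $L^2$ distance at time $t$.

## 3 Previous algorithms

### 3.1 Problems URC and URC0

Rao *et al.* (1996) gave irreducible swap chains for these problems. For digraphs, polynomial mixing is known under sparsity or stability assumptions (Greenhill & Sfragara, 2018; Gao & Greenhill, 2021). Fu *et al.* (2026) settled Problem URC for all margins, with mixing time $O(n^6)$ on $n\times n$ matrices. For undirected graphs, OpenAI (2026) gives the bound $2n^8$ for every degree sequence. Robertson (2026) gives $O(\Delta^2m\log m)$ for graphs with $m\ge C\Delta^8$ edges and maximum degree $\Delta$. None of these results fixes $M$.

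### 3.2 Problem URCM0

McDonald *et al.* (2007) let $M$ vary under a penalty and discard the states with the wrong value. Tao (2016) inverts random alternating cycles until $M$ is restored. Gross *et al.* (2017) generate irreducible walks for the $p_1$ model by algebraic methods. These papers prove convergence but give no rate, and we know of no published mixing bound for Problem URCM0. Maximizing $M$ for given degrees is NP-hard (Jiang *et al.*, 2015).

### 3.3 Related techniques

Our interior condition is modelled on those of Chatterjee *et al.* (2011) and Barvinok & Hartigan (2013) for degree sequences.

Sorting pairs of updates by their overlap is a known route to spectral gaps (Caputo, 2008; Fu *et al.*, 2026). The form of Lemma 10, and the idea of averaging it over subsystems of bounded size, follow Kaluba *et al.* (2021).

The use of an extremal function in logarithmic Sobolev inequalities goes back to Rothaus (1980). Conditioning on coordinates is central in Lu & Yau (1993) and Chen *et al.* (2021). Our penalized maximum is in the spirit of Ekeland (1974).

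## 4 Proposed algorithm

### 4.1 Preliminaries

*Definition 1*
Fix a finite set $\Sigma$ of at least two states and an involution $s\mapsto\bar s$ of $\Sigma$. Fix maps $\phi,\psi$ from $\Sigma$ to integer vectors, with $\psi(\bar s)=\psi(s)$. A *network* on a set $V$ of $n$ nodes assigns states $X_{ij}=\overline{X_{ji}}$ to the pairs $i\ne j$. Its *statistic* $T(X)$ has components
$$T_i(X)=\sum_{j\ne i}\phi(X_{ij})\quad(i\in V),\qquad T_0(X)=\sum_{\{i,j\}}\psi(X_{ij}).$$
The *fibre* of $X$ is the set of networks on $V$ with the same statistic.

Problem URCM0 is the case $\Sigma=\{0,1\}^2$, $\overline{(x,y)}=(y,x)$, $\phi(x,y)=(x,y)$ and $\psi(x,y)=xy$. Other choices fix the number of mutual dyads at each node, or the degrees in each colour of an edge-coloured complete graph.

Write $X[S]$ for the subnetwork on $S\subseteq V$. A *move inside $S$* replaces $X[S]$ by a member of its own fibre, and hence preserves $T(X)$. One iteration of our algorithm is as follows.

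- Choose $k\in\{2,\dots,n\}$ with probability $|\Sigma|^{-k^2}$. With the remaining probability, do nothing.
- Choose a uniformly random set $S$ of $k$ nodes.
- List the fibre of $X[S]$ by exhaustive search, and replace $X[S]$ by a uniformly random member.

Let $\Omega$ be the fibre of the input. The networks reachable from $X$ by a move inside $S$ form its *$S$-class*, which we identify with the fibre of $X[S]$. Let $\Pi_S$ average a function over each $S$-class, and put $h_S=I-\Pi_S$. Both are orthogonal projections. The transition matrix is
$$Q=I-\sum_{k=2}^n|\Sigma|^{-k^2}\,\mathbb E_{|S|=k}\,h_S. \tag{2}$$
If $|R\cap S|\le1$, the updates inside $R$ and $S$ read and write different dyads. They therefore commute, and
$$\langle h_Rf,h_Sf\rangle=\|h_Sh_Rf\|^2 . \tag{3}$$

For $u\in\mathbb R^\Sigma$ put $\bar u(s)=u(\bar s)$. An *array* is a family of vectors $q_{ij}=\overline{q_{ji}}\in\mathbb R^\Sigma$. We fix an order on each dyad $e$ when writing $q_e$, and use the norm $|q|^2=\sum_e|q_e|^2$. Networks are identified with their indicator arrays, and $\phi,\psi,T$ are extended linearly. A vector is *centred* if its entries sum to zero, and an array is centred if every $q_e$ is. Let $\mathcal K_V$ be the space of centred arrays with $T(q)=0$.

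*Definition 2*
A network $X$, or its fibre, is *$\delta$-interior* if $T(X)=T(p)$ for an array $p$ with $\sum_sp_e(s)=1$ and $p_e(s)\ge\delta$ for all $e$ and $s$.

Fix $\delta>0$. Constants, and the words "large" and "small", may depend on the model, on $\delta$ and on constants chosen earlier, but never on $n$. The lemmas hold for every $\delta$, and we also apply them with $\delta/2$, $\delta/4$ and so on.

*Lemma 1*
Let $n\ge3$ and let $\eta$ be the statistic of a centred array. Then $\eta=T(q)$ for a centred array $q$ satisfying
$$|q_{ij}|\le C\Big(\frac{|\eta_i|+|\eta_j|}{n}+\frac{|\eta_0|+\sum_{l\in V}|\eta_l|}{n^2}\Big),\qquad |q|^2\le C\Big(\frac{\sum_{i\in V}|\eta_i|^2}{n}+\frac{|\eta_0|^2}{n^2}\Big),$$
where $C$ depends only on the model.

*Proof*
Let $\eta_*$ be the mean of the $\eta_i$ over $i\in V$. Averaging the given array over ordered pairs produces a centred vector $u=\bar u$ with $\phi(u)=\eta_*/(n-1)$ and $\psi(u)=\eta_0/\binom n2$. Take the vector $u$ of least norm with these properties.

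Let $u_i$ be the centred vector of least norm with $\phi(u_i)=\eta_i-\eta_*$. Least-norm solutions depend linearly on the data, so $\sum_iu_i=0$. Put
$$w_i=\frac{(n-1)u_i+\bar u_i}{n(n-2)},\qquad q_{ij}=u+w_i+\bar w_j .$$
Then $\sum_{j\ne i}(w_i+\bar w_j)=(n-1)w_i-\bar w_i=u_i$, and the $w_i$ contribute zero to $T_0$. Thus $T(q)=\eta$. The first bound is immediate, and the second follows by Cauchy–Schwarz. □

Let $p$ be a probability array with entries at least $\delta$, and let $X$ be any network. Adding to $p$ the array given by Lemma 1 shows that
$$\max_{i\in V}|T_i(X-p)|\le\epsilon n,\ \ |T_0(X-p)|\le\epsilon n^2\quad\Longrightarrow\quad X\text{ is }(\delta-C\epsilon)\text{-interior}. \tag{4}$$
In particular, deleting a small fraction of the nodes of a $\delta$-interior network leaves a $\delta/2$-interior network.

We also use Azuma's inequality in the following form. Suppose a function $F$ of $m$-sets has mean zero and changes by at most $b$ when one element is exchanged. If $U$ is uniform among the $m$-sets containing a given $d$-set, then $|\mathbb EF(U)|\le bd$, and
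$$\Pr\big(|F(U)|>b(d+u)\big)\le2e^{-u^2/(2m)}. \tag{5}$$

*Lemma 2*
Let $X$ be $\delta$-interior, and let $U$ be a uniform $L$-set containing a given set of at most $d$ nodes. For fixed $d$, the probability that $X[U]$ is not $\delta/2$-interior tends to zero as $L\to\infty$, uniformly in $X$, $n$ and the given set.

*Proof*
Take $p$ from Definition 2. Apply (5) coordinatewise to $T_0((X-p)[U])$, with $b=O(L)$. Conditionally on $i\in U$, apply it to $\sum_{j\in U\setminus\{i\}}\phi(X_{ij}-p_{ij})$, with $b=O(1)$. Both functions have mean zero over all $L$-sets, because $T(X-p)=0$. Since $\sum_i\Pr(i\in U)=L$, (4) bounds the failure probability by $O(Le^{-cL})$. □

Let $\Lambda_1$ be the lattice generated by the vectors $\phi(s')-\phi(s)$. Put $\chi(s)=(\phi(s)+\phi(\bar s),\psi(s))$, and let $\Lambda_2$ be generated by the vectors $\chi(s')-\chi(s)$. Expanding in a fixed basis shows that an element $v$ of either lattice is a sum of $O(|v|)$ generators.

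If $(X_{ir},X_{jr})=(s,s')$, an *exchange through $r$* swaps these two states. It adds $\phi(s')-\phi(s)$ to $T_i$, subtracts the same vector from $T_j$, and changes no other component.

*Lemma 3*
Let $\epsilon$ be small, $n$ large and $\Omega$ be $\delta$-interior. Let $A$ be a set of at most $\epsilon n$ nodes. Prescribe the states of some dyads, including all those that meet $A$. Suppose that every $i\in A$ has the value of $T_i$ required by $\Omega$, and that every other node lies in at most $\epsilon n$ prescribed dyads. Then some member of $\Omega$ has the prescribed states.

*Proof*
The implied constants here do not depend on $\epsilon$. Draw a network $Y$ from $p$, with independent dyads. By Hoeffding's inequality we may fix an outcome with node errors $o(n)$ and global error $o(n^2)$. We may also assume that, for all $i\ne j$ and all $s,s'$, at least $\delta^2n/2$ nodes $r$ have $(Y_{ir},Y_{jr})=(s,s')$.

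Overwrite the prescribed dyads. The node errors are now $O(\epsilon n)$ and vanish on $A$, and the global error is $O(\epsilon n^2)$. From here on we alter only dyads that are neither prescribed nor already altered.

The error in $(\sum_iT_i,T_0)$ lies in $\Lambda_2$, so it can be removed by $O(\epsilon n^2)$ changes of single dyads. Make these greedily, avoiding nodes that have already been used $\sqrt\epsilon\,n$ times. There are only $O(\sqrt\epsilon\,n)$ such nodes, so a dyad in the required state is always available.

The node errors now lie in $\Lambda_1$, have size $O(\sqrt\epsilon\,n)$ and sum to zero. Expand them in a basis and pair positive units with negative ones. This gives a list of exchanges that would remove all errors. Each node outside $A$ is an endpoint of $O(\sqrt\epsilon\,n)$ of them, and no node of $A$ is an endpoint.

Choose the middle nodes $r$ greedily, avoiding those already used as a middle node $\epsilon^{1/4}n$ times. This excludes $O(\epsilon^{1/4}n)$ nodes. Each endpoint lies in $O(\epsilon^{1/4}n)$ prescribed or altered dyads. One of the $\delta^2n/2$ candidates therefore always remains. □

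In particular, any network on a bounded set of nodes extends to a member of a large interior fibre. Lemmas 2 and 3 also give a constant $r_0$ with the following property.

> (∗) If $X$ is $\delta$-interior, $n\ge r_0$ and $e$ is a dyad, then for at least three quarters of the $r_0$-sets $U\supseteq e$, a move inside $U$ can give $e$ any desired state.

### 4.2 Frozen dyads

*Lemma 4*
There are $k_0$ and $\epsilon>0$ such that the following holds for all $n$. Let $\Omega$ be $\delta$-interior, and let $P$ be a set of dyads of maximum degree at most $\epsilon n$. Any $X,Y\in\Omega$ that agree on $P$ are joined by moves inside sets of at most $k_0$ nodes, none of which alters a dyad of $P$.

*Proof*
We use induction on $n$, under the weaker assumptions that $\Omega$ is $(\delta-n^{-1/10})$-interior and that $P$ has degree at most $(\epsilon+n^{-1/10})n$. Take $r_0$ from (∗) for $\delta/2$, then $\epsilon$ small, and then $k_0$ large. The case $n\le k_0$ is trivial.

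Let $n>k_0$ and $m=\lfloor n^{1/3}\rfloor$, and let $p$ be the array from Definition 2. By (5), a random choice gives disjoint $m$-sets $A,B$ such that, for $W\in\{X,Y\}$, $U\in\{A,B\}$ and $j\notin U$,
$$\Big|\sum_{u\in U}\phi(W_{ju}-p_{ju})\Big|\le n^{1/5},\qquad\Big|\sum_{e\cap U\ne\emptyset}\psi(W_e-p_e)\Big|\le n^{6/5}, \tag{6}$$
and $j$ has at least $(m/n)\deg_P(j)-n^{1/5}$ $P$-neighbours in $U$.

For each dyad $e$ between $A$ and $B$ with $X_e\ne Y_e$, use (∗) to choose a set $U_e$ inside which a move from $X$ gives $e$ the state $Y_e$. We can require that $U_e$ contains no dyad of $P$, and that the sets $U_e\setminus e$ avoid $A\cup B$ and one another. Indeed, a random choice violates these requirements with probability $O(r_0^2(\epsilon+n^{-1/10}))$.

These sets share no dyads. Perform all the moves, obtaining $X'$. It agrees with $Y$ between $A$ and $B$. Each node outside $A\cup B$ has at most one altered dyad to $A$, and $O(m^2)$ dyads are altered in all. Hence (6) holds for $W=X'$ and $U=A$, with the bounds doubled.

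By Lemma 3, some $X''\in\Omega$ agrees with $X'$ on the dyads meeting $A$, with $Y$ on those meeting $B$, and with both on $P$. Deleting $A$ from $X'$, or $B$ from $Y$, lowers the interior parameter by $O(n^{-4/5})$, by (4) and (6). It raises the relative degree of $P$ by at most $O(n^{-4/5})$. On the other hand,
$$(n-m)^{-1/10}-n^{-1/10}\ge\tfrac1{10}mn^{-11/10},$$
which has the larger order $n^{-23/30}$. The induction hypothesis therefore joins $X'$ to $X''$ within $V\setminus A$, and $X''$ to $Y$ within $V\setminus B$. □

*Definition 3*
Let $Z$ be a set of nodes and $P$ a set of dyads. A dyad is *frozen* if it meets $Z$ or belongs to $P$. A set of at least two nodes is *free* if it contains no frozen dyad. The pair $(Z,P)$ is *$\epsilon$-sparse* if $|Z|$ and the maximum degree of $P$ are both at most $\epsilon n$.

*Lemma 5*
Let $k$ be large, then $\epsilon$ small, and then $n$ large. Let $\Omega$ be $\delta$-interior and $(Z,P)$ be $\epsilon$-sparse. Any $X,Y\in\Omega$ that agree on the frozen dyads are joined by moves inside free $k$-sets.

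*Proof*
Delete $Z$. By Lemma 4 we may assume that $X$ and $Y$ differ only inside a set $J$ of bounded size. By Lemma 2 there is a set $W\supseteq J$ of large constant size such that $X[W]$ is $\delta/4$-interior and every dyad of $P$ inside $W$ lies inside $J$. Put $R=W\setminus J$.

For each unfrozen dyad $e\subseteq J$ in turn, Lemma 3 gives a move inside $R\cup e$ that sets $e$ to $Y_e$. The two networks then agree inside $J$. Next, for each $v\in J$ in turn, Lemma 3 with $A=\{v\}$ gives a move inside $R\cup\{v\}$ after which they agree on the dyads from $v$ to $R$. A final move inside $R$ reaches $Y$.

Each set used is free and carries a $\delta/8$-interior subnetwork, by (4). Lemma 4, with no dyads fixed, splits each move into moves inside subsets of at most $k$ nodes. These subsets extend to free $k$-sets because $\epsilon$ is small. □

*Lemma 6*
There is a constant $C_0$ such that the following holds for small $\epsilon$ and large $n$. If $\Omega$ is $\delta$-interior, $(Z,P)$ is $\epsilon$-sparse and $X\in\Omega$, then
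$$\pi\{Y:\ Y\text{ agrees with }X\text{ on the frozen dyads}\}\ge e^{-C_0(n|Z|+|P|)}.$$

*Proof*
Let $\mathcal X,\mathcal Y\subseteq\Omega$, and fix a node set $J$. Suppose that, for each member of $\mathcal X$, at least half of the $L$-sets containing $J$ admit a move into $\mathcal Y$. Double counting then gives
$$|\mathcal X|\le2|\Sigma|^{L^2}|\mathcal Y|. \tag{7}$$

Call an assignment of states to the dyads at a node $v$ a *row* if it gives the required value of $T_v$. Consider two rows that differ in boundedly many places. Let $J$ consist of $v$ and those places. Lemma 2, Lemma 3 with $A=\{v\}$, and (7) show that their probabilities differ by a bounded factor.

The difference of any two rows gives a zero-sum family of generators of $\Lambda_1$. By Dickson's lemma there are only finitely many minimal zero-sum multisets of these generators. So one row can be turned into the other through at most $n$ bounded changes, with a row at each stage. As there are at most $|\Sigma|^n$ rows, each has probability at least $e^{-Cn}$.

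Condition on the rows of $Z$ one at a time. The remaining network is always uniform on a $\delta/2$-interior fibre, so the total probability is at least $e^{-Cn|Z|}$.

Then condition on the remaining dyads $e\in P$ one at a time. At least half of the $r_0$-sets containing $e$ have the property in (∗) and contain no other dyad of $P$. By (7), each state of $e$ has conditional probability bounded below. □

### 4.3 Overlapping updates

Fix bases of $\Lambda_1$ and $\Lambda_2$, and a root node $o$. A *charge* is a change of statistic of one of two kinds:

- $+\alpha$ at a node $i\ne o$ and $-\alpha$ at $o$, for a basis vector $\alpha$ of $\Lambda_1$. Its *anchors* are $i$ and $o$.
- $\beta'$ at $o$ and $\beta''$ in $T_0$, for a basis vector $(\beta',\beta'')$ of $\Lambda_2$. Its anchor is $o$.

The charges are linearly independent. The effect on $T$ of changing a dyad $ij$ is a bounded integer combination of charges anchored in $\{i,j,o\}$. To see this, use charges of the first kind to pass the changes at $i$ and $j$ to $o$; what remains lies in $\Lambda_2$.

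A *slot* for a charge consists of boundedly many *private* nodes and two assignments of states, *off* and *on*, to certain dyads. Each of these dyads joins a private node to an anchor or to another private node. Switching the slot on must change $T$ by the charge.

Slots of the first kind are built from exchanges through private nodes. For the second kind, change dyads between private nodes, and pass the changes at their ends to $o$ by exchanges through further private nodes. The sizes of the slots depend only on the model.

*Lemma 7*
For large $n$, the differences of members of a $\delta$-interior fibre span $\mathcal K_V$.

*Proof*
Let $\mathcal N\subseteq\mathcal K_V$ be their span. By Lemma 3 it contains $y-x$, extended by zero, whenever $x,y$ are networks on a bounded node set with $T(x)=T(y)$.

Associate with each slot the array "on minus off". Two slots for the same charge with disjoint private nodes are congruent modulo $\mathcal N$. By comparison with a third slot, so are any two slots for that charge. In the same way, each change of one dyad is congruent to a combination of slots.

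Changes of one dyad span the centred arrays. Hence every centred $q$ is congruent to a combination of one fixed slot per charge. If $T(q)=0$, independence of the charges forces all the coefficients to vanish. □

Fix $k$ and a pair $(Z,P)$. For a function $f$ on a fibre with at least $2k$ nodes, define
$$\mathcal D(f)=\mathbb E\big[\mathbf 1_{R\text{ free}}\|h_Rf\|^2\big],\qquad \mathcal C_j(f)=\mathbb E\big[\mathbf 1_{R,S\text{ free}}\langle h_Rf,h_Sf\rangle\ \big|\ |R\cap S|=j\big],$$
where $R,S$ are independent uniform $k$-sets. Then $|\mathcal C_j|\le\mathcal D$, and $\mathcal C_0,\mathcal C_1\ge0$ by (3).

Call a function *additive* if it has the form $x\mapsto c+\sum_ea_e(x_e)$. Nothing is frozen in the next two lemmas.

*Lemma 8*
Let $k$ be large, let $L\ge k$, and let $L'$ be large in terms of $L$. Suppose that $f$ satisfies $\mathcal C_0(f)=\mathcal C_1(f)=0$ on a $\delta$-interior fibre with $L'$ nodes. Then $f$ is additive on every $\delta$-interior $U$-class with $|U|=L$.

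*Proof*
Let $|S|\le k$, and let $R$ be a $k$-set with $|R\cap S|\le1$. Enlarge $S$ to a $k$-set $S^+$ having the same intersection with $R$. Since $h_S=h_Sh_{S^+}$, we get $h_Rh_Sf=h_Sh_Rh_{S^+}f=0$. Apply Lemma 5 with the dyads inside $S$ frozen. It shows that $h_Sf(X)$ depends only on $X[S]$. Consequently:

> (†) The change in $f$ under a move inside $S$, where $|S|\le k$, depends only on $S$ and on the subnetworks on $S$ before and after the move.

Let $F$ be the fibre on $U$ of the given class, and fix $x^*\in F$. Choose a root $o\notin U$. Give each dyad $e\subseteq U$ a bounded supply of slots anchored in $e\cup\{o\}$, some initially on and some off, sufficient to compensate any change of $e$. Add one spare slot, initially off, for each charge anchored in $U\cup\{o\}$. Take all private nodes distinct and outside $U\cup\{o\}$. By Lemma 3, this arrangement, with $x^*$ on $U$, extends to a member of the whole fibre. We first work in the $U$-class of that member.

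Start with $x\in F$ on $U$. For each $e\subseteq U$ in turn, reset $e$ to $x^*_e$ and compensate by switching its slots according to a fixed rule. This is a move inside the set formed by $e$, $o$ and the private nodes of $e$. The other resets alter no dyad inside that set. By (†), it changes $f$ by an amount $c_e(x_e)$.

At the end we reach a network $\hat x$, equal to $x^*$ on $U$. In it, each slot $\sigma$ has a position $z_\sigma(x)\in\{0,1\}$ that depends on at most one dyad of $x$. Since $T(x)=T(x^*)$ and the charges are independent, the number of slots of each charge that are on does not depend on $x$.

Switching a non-spare slot $\sigma$ off and the corresponding spare on is a move inside their anchors and private nodes. That set contains no dyad of $U$ or of another slot. By (†), the move changes $f$ by a constant $c_\sigma$. We can pass from $\hat x$ to $\widehat{x^*}$ by these moves, each followed by the reverse of another. Therefore
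$$f(x)=f(\widehat{x^*})-\sum_ec_e(x_e)-\sum_\sigma c_\sigma\big(z_\sigma(x)-z_\sigma(x^*)\big),$$
which is additive.

Finally, $F$ is connected by moves on at most $k$ nodes, by Lemma 4. By (†), the restrictions of $f$ to any two $U$-classes with fibre $F$ differ by a constant. □

*Lemma 9*
For each large $k$ there is $\lambda\in(0,1]$ such that $\mathcal C_2(g)\ge\lambda\mathcal D(g)$ for every additive $g$ on every $\delta$-interior fibre with sufficiently many nodes.

*Proof*
Projecting the coefficient array $a$ onto $\mathcal K_V$ changes $g$ only by a constant, so assume $a\in\mathcal K_V$. Let $\mu$ be the mean of $|a_e|^2$ over dyads. We first show that $\mathcal D(g)\ge c\mu$.

Let $S$ be a uniform $k$-set. Given $i\in S$, the vector $T_i(a[S])$ is a sum sampled without replacement from a population of sum zero. Hence $\mathbb E\sum_{i\in S}|T_i(a[S])|^2\le Ck^2\mu$.

Next put $b_e=\psi(a_e)$, so that $\sum_eb_e=0$. Let $\rho$ be the probability that four given nodes lie in $S$. Then
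$$\mathbb E|T_0(a[S])|^2=\sum_{e,e'}(b_e\cdot b_{e'})\big(\Pr(e\cup e'\subseteq S)-\rho\big)\le\mathbb E\sum_{\substack{e,e'\subseteq S\\ e\cap e'\ne\emptyset}}|b_e||b_{e'}|\le Ck^3\mu .$$
These constants $C$ do not depend on $k$. Let $a^S$ be the projection of $a[S]$ onto $\mathcal K_S$. Lemma 1 gives $\mathbb E|a[S]-a^S|^2\le Ck\mu$, whereas $\mathbb E|a[S]|^2=\binom k2\mu$.

Fix $x$ in the fibre, and call $S$ good if $x[S]$ is $\delta/2$-interior. By Lemma 2, $\Pr(S\text{ is good}\mid e\subseteq S)\ge\frac12$ for each $e$. Thus, for large $k$,
$$\mathbb E\big[\mathbf 1_{\rm good}|a^S|^2\big]\ge\tfrac12\tbinom k2\mu-Ck\mu\ge\mu .$$
There are finitely many fibres on $k$ nodes. So by Lemma 7, the variance of $g$ on a good class is at least $c|a^S|^2$, where $c=c(k)>0$. Averaging over $x$ gives $\mathcal D(g)\ge c\mu$.

Now put $g_e(x)=a_e(x_e)$ and $H_e=\mathbb E[h_S\mid S\supseteq e]$, and let $B=\mathbb E_e\|H_eg\|^2$. Since $h_Sg_e=0$ unless $e\subseteq S$,
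$$\mathcal D(g)=\tbinom k2\,\mathbb E_e\langle g_e,H_eg\rangle\le k^2\sqrt{\mu B}.$$
Together with $\mu\le\mathcal D(g)/c$, this gives $B\ge ck^{-4}\mathcal D(g)$.

Expanding the square shows that $B$ is a convex combination of the $\mathcal C_j(g)$ with $j\ge2$. The terms with $j\ge3$ have total weight at most $k^2/n$. Hence $\mathcal C_2(g)\ge(ck^{-4}-2k^2/n)\mathcal D(g)$. □

*Lemma 10*
For each large $k$ there are $\gamma,K,\epsilon>0$ such that the following holds for large $n$. If $\Omega$ is $\delta$-interior and $(Z,P)$ is $\epsilon$-sparse, then every $f:\Omega\to\mathbb R$ satisfies
$$\mathcal C_2(f)+K\big(\mathcal C_0(f)+\mathcal C_1(f)\big)\ge\gamma\,\mathcal D(f).$$

*Proof*
Take $\lambda$ from Lemma 9 for $\delta/2$. Choose $L$ large, then $L'$ large, and then $\epsilon$ small. Let $X$ be uniform in $\Omega$. Independently, let $U\subset W$ be uniform nested sets of sizes $L$ and $L'$.

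Let $F$ and $G$ be the $U$-class and the $W$-class of $X$. A superscript $F$ or $G$ means that a form is computed within that class, with nothing frozen. Let $\mathcal G$ be the event that $W$ is free and both $F$ and $G$ are $\delta/2$-interior. For given $U$ and $W$, this event depends only on the class $F$.

On $\mathcal G$, write $f|_F=g+r$, where $g$ is the orthogonal projection onto the additive functions. By Lemma 8, the quadratic form $f|_G\mapsto\mathcal D^F(r)$ vanishes on the kernel of the nonnegative form $\mathcal C_0^G+\mathcal C_1^G$. Up to relabelling there are finitely many triples $(U,F,G)$. Therefore
$$\mathcal D^F(r)\le K'\big(\mathcal C_0^G(f)+\mathcal C_1^G(f)\big)$$
for a constant $K'$. Lemma 9 and Cauchy–Schwarz give
$$\mathcal C_2^F(f)\ge\lambda\mathcal D^F(g)-2\sqrt{\mathcal D^F(g)\mathcal D^F(r)}-\mathcal D^F(r)\ge\frac\lambda4\mathcal D^F(f)-\frac4\lambda\mathcal D^F(r). \tag{8}$$

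We now average (8) over $\mathcal G$. Choose $k$-sets $R,S\subset U$ uniformly subject to $|R\cap S|=2$. Conditionally on $X$ and a free $R$, the event $\mathcal G$ fails with probability at most $\theta=\lambda/16$. This follows from Lemma 2, since $W$ fails to be free with probability $O(L'^2\epsilon)$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathcal D^F(f)\big]=\mathbb E\big[\mathbf 1_{\mathcal G}\,(h_Rf(X))^2\big]\ge(1-\theta)\mathcal D(f).$$
Using $uv\ge-(u^2+v^2)/2$ and the symmetry between $R$ and $S$, we also get
$$\mathcal C_2(f)-\mathbb E\big[\mathbf 1_{\mathcal G}\mathcal C_2^F(f)\big]=\mathbb E\big[\mathbf 1_{\mathcal G^c}\mathbf 1_{R,S\text{ free}}\,h_Rf(X)\,h_Sf(X)\big]\ge-\theta\mathcal D(f).$$
Finally, $\mathbb E[\mathbf 1_{\mathcal G}\mathcal C_j^G(f)]\le\mathcal C_j(f)$ for $j=0,1$, because the terms in (3) are nonnegative. The lemma follows with $\gamma=\lambda/8$ and $K=4K'/\lambda$. □

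### 4.4 Mixing time

*Theorem 2*
Fix the model and $\delta>0$. For every sufficiently large $k$ there are $\tau$ and $n_0$ such that, on every $\delta$-interior fibre with $n\ge n_0$ nodes,
$$\operatorname{Ent}(f^2)\le\tau n^2\,\mathbb E_{|S|=k}\|h_Sf\|^2\qquad\text{for all }f.$$

*Proof*
Take $\epsilon<1$ small enough for Lemmas 5, 6 and 10. Put $K_1=\max(C_0,\epsilon^{-1}\log|\Sigma|)$ and $K_2=K_1/\epsilon$. We choose $\tau$ at the end, and the constants $C$ below do not depend on it.

Write $\mathcal D_{Z,P}$ to show the dependence on $(Z,P)$. Over all pairs $(Z,P)$ and all $f$ with $\|f\|=1$, maximize
$$\operatorname{Ent}(f^2)-\tau n^2\mathcal D_{Z,P}(f)-K_1n|Z|-K_2|P|. \tag{9}$$
The maximum is attained. It is nonnegative, as $f=1$ and $Z=P=\emptyset$ show. It suffices to prove that it is zero. Let $(Z,P,g)$ be a maximizer. Replacing $g$ by $|g|$ does not increase $\mathcal D_{Z,P}$, so assume $g\ge0$.

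*Step 1: the pair $(Z,P)$ is $\epsilon$-sparse.* We have $\operatorname{Ent}(g^2)\le\log|\Omega|\le n^2\log|\Sigma|$, so $|Z|\le\epsilon n$. Putting a node $v$ into $Z$ and removing its dyads from $P$ creates no new free set. By maximality, $K_2\deg_P(v)\le K_1n$, that is, $\deg_P(v)\le\epsilon n$.

*Step 2: comparison with $h_Rg$.* Put
$$H=n^2\,\mathbb E_{|S|=k}[\mathbf 1_{S\text{ free}}h_S],\qquad\kappa=\operatorname{Ent}(g^2)-\tau\langle g,Hg\rangle.$$
The function $z^2\log z^2$ is continuously differentiable on $\mathbb R$. Lagrange multipliers therefore give
$$\tau Hg=g\log g^2-\kappa g. \tag{10}$$

Let $R$ be a free $k$-set, and put $\xi=h_Rg$ and $\ell=\Pi_Rg$. On an $R$-class where $\ell=0$, both $g$ and $\xi$ vanish, so we ignore such classes. Elsewhere $z=g/\ell$ lies in $[0,N]$, where $N=|\Sigma|^{k^2}$. Thus
$$\xi\,g\log(g^2/\ell^2)=2\ell^2(z-1)z\log z\le2N\xi^2 .$$
Also $\ell$ is constant on each class and $\xi$ has mean zero there. Since $\pi(\ell^2)\le1$, (1) gives
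$$\pi(\xi g\log\ell^2)=\pi(\xi^2\log\ell^2)\le\operatorname{Ent}(\xi^2).$$
Taking the inner product of (10) with $\xi$, we obtain
$$\tau\langle\xi,Hg\rangle\le\operatorname{Ent}(\xi^2)+(2N-\kappa)\|\xi\|^2 .$$

Let $(Z',P')$ be any pair whose penalty in (9) exceeds that of $(Z,P)$ by at most $\Delta$. Maximality and homogeneity give
$$\operatorname{Ent}(\xi^2)\le\tau n^2\mathcal D_{Z',P'}(\xi)+(\kappa+\Delta)\|\xi\|^2 .$$
When we combine the last two inequalities, both the entropy and $\kappa$ cancel:
$$\langle\xi,Hg\rangle-n^2\mathcal D_{Z',P'}(\xi)\le\frac{2N+\Delta}{\tau}\|\xi\|^2. \tag{11}$$

*Step 3: two choices of $(Z',P')$.* The forms $\mathcal C_j$ and $\mathcal D$ below are evaluated at $g$ for the pair $(Z,P)$. Let $\theta_j=\Pr(|R\cap S|=j)=\Theta(n^{-j})$ for independent uniform $k$-sets.

First freeze all the dyads inside $R$, so that we may take $\Delta=K_2k^2$. The sets that stay free are exactly the free sets $S$ with $|R\cap S|\le1$. By (3), their contributions to the two terms on the left of (11) cancel. Averaging over $R$ leaves
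$$n^2\sum_{j\ge2}\theta_j\mathcal C_j\le\frac C\tau\mathcal D .$$
Since $|\mathcal C_j|\le\mathcal D$, this gives $\mathcal C_2\le C(\tau^{-1}+n^{-1})\mathcal D$.

Next, put a node $v$ into $Z$ as well, so that $\Delta=K_2k^2+K_1n$. The free sets $S\ni v$ with $|R\cap S|\le1$ now also remain on the left of (11), and their contributions are nonnegative. After averaging over $R$, the sets with $|R\cap S|\ge2$ contribute at least $-C\mathcal D$. Choosing $v$ uniformly from $R$, or uniformly from $V$, gives respectively
$$\frac{n^2\theta_1}{k}\,\mathcal C_1\le C\Big(\frac n\tau+1\Big)\mathcal D,\qquad nk\,\theta_0\,\mathcal C_0\le C\Big(\frac n\tau+1\Big)\mathcal D .$$

Thus $\mathcal C_0$, $\mathcal C_1$ and $\mathcal C_2$ are all at most $C(\tau^{-1}+n^{-1})\mathcal D$. By Step 1, Lemma 10 applies and gives $\gamma\mathcal D\le C(\tau^{-1}+n^{-1})\mathcal D$. For large $\tau$ and $n$, this forces $\mathcal D=0$.

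*Step 4: the maximum is zero.* The function $g$ is now invariant under moves inside free $k$-sets. By Lemma 5 it depends only on the frozen dyads. Since $\|g\|=1$, Lemma 6 gives $g^2\le e^{C_0(n|Z|+|P|)}$. Hence $\operatorname{Ent}(g^2)\le C_0(n|Z|+|P|)$, and (9) is at most zero. □

*Theorem 3*
Fix a model as in Definition 1, for example Problem URCM0.

(a) On every fibre the proposed chain is symmetric, irreducible and aperiodic. A step takes $O(1)$ expected operations, counting random choices and array accesses at unit cost.

(b) For each $\delta>0$ there is $C$ such that, on every $\delta$-interior fibre with $n\ge2$ nodes, $\operatorname{Ent}(f^2)\le Cn^2\langle f,(I-Q)f\rangle$ for all $f$. For $0<\varepsilon<1$,
$$\max_{X,Y\in\Omega}\big||\Omega|Q^t(X,Y)-1\big|\le\varepsilon\qquad\text{whenever }t\ge Cn^2\log(n/\varepsilon).$$

(c) For each $\delta>0$ there is $c>0$ such that the mixing time is at least $cn^2\log n$ on every $\delta$-interior fibre with $n$ large.

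*Proof*
(a) The matrix $Q$ is a convex combination of $I$ and the projections $\Pi_S$. It is therefore symmetric, with nonnegative eigenvalues. The term $k=n$ makes all its entries positive. The expected cost of a step is $O\big(1+\sum_kk^2|\Sigma|^{\binom k2-k^2}\big)=O(1)$.

(b) For large $n$ the inequality follows from Theorem 2 and (2). For smaller $n$ there are finitely many fibres, and the term $k=n$ gives a finite constant on each. Now apply Theorem 1, with $\log|\Omega|=O(n^2)$.

(c) Let $u_{e,s}$ be the indicator of $X_e=s$ minus its mean. Lemmas 3 and 6 give $\|u_{e,s}\|^2\ge c$. Since $h_Su_{e,s}=0$ unless $e\subseteq S$,
$$\langle u_{e,s},(I-Q)u_{e,s}\rangle\le Cn^{-2}\|u_{e,s}\|^2 .$$
Jensen's inequality over the spectrum of $Q$ then gives $\langle u_{e,s},Q^tu_{e,s}\rangle\ge ce^{-Ct/n^2}$.

Let $F_x(y)$ count the dyads on which $x$ and $y$ agree. The mean over $x$ of $Q^tF_x(x)-\pi(F_x)$ equals $\sum_{e,s}\langle u_{e,s},Q^tu_{e,s}\rangle$. So for some start $x$,
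$$Q^tF_x(x)-\pi(F_x)\ge cn^2e^{-Ct/n^2}. \tag{12}$$
The spectral gap from (b) gives $\operatorname{Var}_\pi F_x=O(n^2)$.

To bound the variance at time $t$, resample the randomness of one step and keep that of all the others. Suppose the two resulting trajectories differ on $d$ dyads. A later update of $k$ nodes affects this number only if it contains one of those dyads. That has probability at most $dk^2/n^2$, and it adds at most $k^2$ differences. Thus $\mathbb E\,d^2$ starts at $O(1)$ and grows by a factor of at most $1+C/n^2$ per step. The Efron–Stein inequality gives $\operatorname{Var}F_x(X_t)\le Cte^{Ct/n^2}$.

Take $t=\lceil c'n^2\log n\rceil$, with $c'$ so small that $e^{Ct/n^2}\le n^{1/4}$. The difference in (12) is then at least $cn^{7/4}$, while both standard deviations are $O(n^{5/4})$. By Chebyshev's inequality the total variation distance at time $t$ tends to one. □

### 4.5 Discussion

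The algorithm does not need to know $\delta$ or the array $p$. The interior condition can be checked by linear programming. The following result, proved in Appendix A, shows that no choice of algorithm is likely to remove the need for some condition.

*Proposition 1*
Unless NP = RP, no randomized polynomial-time algorithm, given an arbitrary loopless digraph, samples from its URCM0 fibre within total variation distance $1/4$ of uniform.

## 5 Applications

### 5.1 Random and regular data

Suppose the dyads of the observed network are independent, and each state has probability at least $2\delta$. By Hoeffding's inequality and (4), the network is $\delta$-interior with probability $1-O(e^{-cn})$. Theorem 3 therefore applies with high probability to:

- a random digraph with independent arcs of fixed probability in $(0,1)$;
- a sample from the $p_1$ model with bounded parameters;
- any digraph after each off-diagonal entry has been inverted independently with a fixed probability in $(0,1)$.

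It also applies to every regular digraph in which the fractions of mutual, asymmetric and null dyads are each at least $2\delta$. In this case one takes $p$ to be constant.

### 5.2 Triad census

*Corollary 1*
Let $F$ be a function of networks that changes by at most $b_e$ when the dyad $e$ is altered, and put $\sigma^2=\sum_eb_e^2>0$. On every $\delta$-interior fibre,
$$\pi\big(|F-\pi(F)|\ge u\big)\le2e^{-cu^2/\sigma^2}\qquad(u\ge0),$$
where $c>0$ depends only on the model and $\delta$.

*Proof*
By Cauchy–Schwarz, $\sum_yQ(x,y)(F(x)-F(y))^2\le C\sigma^2/n^2$ for every $x$. Apply Theorem 3(b) to $f=e^{\theta F/2}$, using the symmetry of $Q$ and the bound $(e^{a/2}-e^{b/2})^2\le(a-b)^2(e^a+e^b)/4$. This gives $\operatorname{Ent}(e^{\theta F})\le C\theta^2\sigma^2\pi(e^{\theta F})$.

As in Herbst's argument, this says that $\theta^{-1}\log\pi(e^{\theta F})$ has derivative at most $C\sigma^2$. Integrate from zero and apply Markov's inequality, for both $F$ and $-F$. □

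Each entry of the triad census has $b_e=O(n)$. On interior fibres it therefore has Gaussian tail bounds on the scale $n^2$.

## 6 Conclusion

We have given a chain for Problem URCM0 that keeps the guarantee of Tao (2016) on every input and mixes in $\Theta(n^2\log n)$ steps on $\delta$-interior inputs, for each fixed $\delta$. The constants come partly from finiteness arguments and are very large, so we make no claim about speed on small networks. The time bounds do not cover sparse networks or constraints on triad counts. We also do not know whether the chain has cutoff.

## A Hardness for arbitrary inputs

*Proof of Proposition 1*
We reduce from minimum vertex cover in cubic graphs, which is NP-hard. Vertex cover also underlies the related tomography reduction of Dürr *et al.* (2012).

Let $G$ be a cubic graph with $m$ edges, where $m$ is large. Let $\Gamma$ be the disjoint union of $G$ and a star with $N=m^3$ leaves, and number its vertices. The nodes of our digraph are the ordered pairs $(a,b)$ of adjacent vertices of $\Gamma$.

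Set the off-diagonal entry in row $(a,b)$ and column $(c,d)$ to one if $a<d$, and to zero if $a>d$. For each $a$, the entries with $d=a$ form a square block indexed by the neighbours $b,c$ of $a$. Fill it with the matrix of a permutation $\sigma_a$.

These matrices all have the same margins, and they maximize $\sum(d-a)X_{(a,b),(c,d)}$ over loopless digraphs. That sum depends only on the margins. Hence every loopless digraph with these margins has the form just described.

The reverse of the entry $((a,b),(c,a))$ equals one if $c<b$ and zero if $c>b$. If $c=b$, it lies in the block of $b$. Up to an additive constant, $M$ is therefore the *cost*
$$\sum_a\#\{b:\sigma_a(b)<b\}+\#\{ab\in E(\Gamma):\sigma_a(b)=b,\ \sigma_b(a)=a\}.$$

The least cost on $G$ equals its vertex cover number. In one direction, take the vertices whose permutation is not the identity, and add one end of each edge they miss. This gives a cover no larger than the cost. In the other direction, use the increasing 3-cycle at each vertex of a cover and the identity elsewhere.

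On the star, the cost is $\#\{b:\sigma(b)\le b\}$, where $\sigma$ is the permutation at the centre. The number $B_j$ of permutations of cost $j$ is an Eulerian number. Worpitzky's identity $j^N=\sum_{i=1}^jB_i\binom{N+j-i}{N}$ gives
$$j^N-(N+1)(j-1)^N\le B_j\le j^N .$$
Hence $B_j/B_i\ge2^{m^2}-m^3-1$ whenever $1\le i<j\le m+1$.

Give the sampler the digraph with identities on $G$ and the increasing $N$-cycle on the star. Its total cost is $m+1$. There are at most $6^m$ choices of permutations on $G$. So a $1-o(1)$ fraction of its fibre has the largest possible cost on the star, and hence the least cost on $G$. The sampler would then yield a minimum vertex cover with probability at least $3/4-o(1)$, which implies NP = RP. □
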